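# Wide Range Regret without Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit regret minimization against a set $\mathcal S$ of pairs, each made of a time selection function and a modification rule. Khot and Ponnuswami [KP08] showed that a polynomial time algorithm can keep this regret to $O(\sqrt{T\log|\mathcal S|})$ over $T$ steps. We give a short, self-contained proof that uses no fixed point or minimax theorem. It handles unknown $T$ without restarts or time-varying learning rates. The method is to connect copies of the exponential weights algorithm in a chain, let each copy modify the output of the one before it, and play the average.

## 1 Introduction

Every day a decision maker commits to a distribution over $N$ actions. An adversary who has seen the distribution then assigns each action a loss in $[0,1]$. Think of a commuter choosing among $N$ routes. After $T$ days she may wish that she had always taken the bridge, which is *external regret*. She may wish that she had taken the bridge whenever she took the tunnel, which is *internal regret*. Or she may wish that she had made this change on rainy days only. The last complaint pairs a *modification rule* with a *time selection function*. Her *wide range regret*, a notion due to Lehrer [Leh03], is the largest regret over a given set $\mathcal S$ of such pairs.

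When $\mathcal S$ is a product set, Blum and Mansour [BM07] achieved regret $O(\sqrt{TN\log|\mathcal S|})$. Khot and Ponnuswami [KP08] achieved $O(\sqrt{T\log|\mathcal S|})$ for every $\mathcal S$. Their proof and the later ones we know follow a common plan. First put weights on the pairs, as an external regret algorithm would. Then solve for a distribution whose weighted regret is negligible whatever the next loss vector is. If $T$ is unknown, the weighting also needs restarts or a learning rate that changes with time.

Our proof has no solving step. We pass a distribution along a chain of learners, each of which learns to produce an output about as good as any allowed modification of its input. Each output is the next input, so the average input and the average output are nearly the same distribution. That distribution is therefore about as good as any modification of itself. Adding one learner per day takes care of unknown $T$.

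Section 2 gives the model and the theorem. Section 3 describes earlier proofs and proves the one standard lemma we need. Section 4 proves the theorem. Section 5, which the main proof does not use, obtains a first-order bound from a similar chain.

## 2 The Model and the Result

Probability vectors on $[N]=\{1,\dots,N\}$ are rows, and loss vectors are columns. A time selection function is a map $I:\mathbb N\to[0,1]$, and a modification rule is a map $f:[N]\to[N]$. Let $M_f$ be the matrix whose row $a$ is the unit vector at $f(a)$. We are given a set $\mathcal S$ of $m$ pairs $s=(I,f)$.

At time $t$ the adversary reveals the values $I(t)$, the algorithm $H$ plays a probability vector $p^t$, and the adversary chooses $l^t\in[0,1]^N$. The regret for $s=(I,f)$ and the wide range regret are

$$R_{H,s}=\sum_{t=1}^T I(t)\,(p^t-p^tM_f)\,l^t,\qquad R_{H,\mathcal S}=\max_{s\in\mathcal S}R_{H,s}.$$

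We read the pair $s$ as the instruction "apply $f$ with probability $I(t)$, and otherwise do nothing." Its matrix $A_s^t=I(t)M_f+(1-I(t))\,\mathrm{Id}$ takes probability vectors to probability vectors, and

$$R_{H,s}=\sum_{t=1}^T(p^t-p^tA_s^t)\,l^t. \tag{1}$$

The following is Theorem 2 of [KP08], with explicit bounds.

**Theorem 1** *There is a deterministic online algorithm $H$, which is not told $T$, such that for every $\mathcal S$, every adversary and every $T$:*

- $R_{H,\mathcal S}\le 7\sqrt{T\ln|\mathcal S|}$.
- *The first $T$ steps take $O(T^2N|\mathcal S|)$ operations.*

We count operations on real numbers; finite precision is treated after the proof. If $m=1$, playing uniformly on a cycle of the only rule gives regret zero, so we assume $m\ge2$.

## 3 Previous Results

Khot and Ponnuswami, building on Stoltz and Lugosi [SL05], run one external regret algorithm with action set $\mathcal S$. Given its distribution $q$, they play a stationary distribution of the Markov chain

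$$\frac{\sum_{(I,f)}I(t)\,q_{I,f}M_f}{\sum_{(I,f)}I(t)\,q_{I,f}},$$

with a separate case when the denominator vanishes. They rely on the existence and efficient computation of stationary distributions, and on an external regret bound for unknown $T$.

Later approaches change what is solved at each step. Chernov and Vovk [CV10] use defensive forecasting, which rests on a fixed point lemma of Levin. Lee, Noarov, Pai and Roth [LNPR22] apply the minimax theorem and solve a zero-sum game. For general classes of rules, Farina and Perdomo [FP26] solve an expected variational inequality.

The work closest to ours is by Zhang, Anagnostides, Farina and Sandholm [ZAFS24]. They keep a single learner over the rules and obtain an approximate fixed point of its map by averaging the iterates of that map. We borrow their telescoping average, but give each step of the iteration its own learner. There is then no map whose fixed point is sought, and the same average also removes the need for an external regret bound for unknown $T$.

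Other ingredients have precedents as well. Learners that feed one another appear in online boosting [BHKL15]. The swap regret algorithms of Dagan et al. [DDFG24] and Peng and Rubinstein [PR24] average learners that run at different time scales, and telescope across the scales. Hazan and Seshadhri [HS09] start a new learner at every step. The matrix $A_s^t$ is a form of the familiar device of letting a sleeping expert copy the algorithm (see [GSvE14]). We have not seen the chain below used for this problem.

All we need from earlier work is the basic estimate for exponential weights at a fixed rate [LW94, FS97]. We include its standard proof.

**Lemma 2** *Let $\eta>0$, and let $c^t\in[0,b_t]^{\mathcal S}$ be arbitrary cost vectors for $t=k,\dots,T$. Let $q^t$ be the distribution on $\mathcal S$ with $q_s^t$ proportional to $w_s^t=\exp(-\eta\sum_{u=k}^{t-1}c_s^u)$. Then for every $s\in\mathcal S$,*

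$$\sum_{t=k}^T(q^t\cdot c^t-c_s^t)\le\frac{\ln m}{\eta}+\frac\eta2\sum_{t=k}^Tb_t^2 .$$

**Proof:** Let $W^t=\sum_s w_s^t$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\ln y\le y-1$,

$$\ln\frac{W^{t+1}}{W^t}=\ln\sum_s q_s^te^{-\eta c_s^t}\le-\eta\,q^t\cdot c^t+\frac{\eta^2b_t^2}{2}.$$

Sum over $t$, and use $W^k=m$ and $\ln W^{T+1}\ge-\eta\sum_t c_s^t$. ∎

## 4 A Chain of External Regret Algorithms

We now prove Theorem 1.

**Idea:** At time $t$ the chain has $t$ stages, and we play the average of their inputs. Each stage is thus responsible for a $1/t$ share of the play, and we charge it that share of the loss. Our regret is then the sum of the external regrets of the stages, plus at most $1/t$ per step for the two ends of the chain. Since $\sum 1/t^2$ converges, each stage has bounded regret for all time at a single fixed rate.

**Proof:** *Stage $k$* is a copy of the algorithm of Lemma 2, started at time $k$ with rate $\eta_k=\sqrt{k\ln m}$. Write $q_k^t$ for its distribution at time $t$. At time $t$, the algorithm $H$ lets $x_0^t$ be uniform on $[N]$ and computes

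$$x_k^t=\sum_{s\in\mathcal S}q_{k,s}^t\;x_{k-1}^tA_s^t\qquad(k=1,\dots,t). \tag{2}$$

It plays $p^t$ and, after seeing $l^t$, gives each stage $k\le t$ the cost vector $c_k^t$, where

$$p^t=\frac1t\sum_{k=1}^t x_{k-1}^t,\qquad c_{k,s}^t=\frac1t\,x_{k-1}^tA_s^t\,l^t\in[0,1/t].$$

Each product $x_{k-1}^tA_s^t$ takes $O(N)$ operations, so step $t$ takes $O(tNm)$. This gives the running time.

Fix $s\in\mathcal S$. Directly from the definitions,

$$p^tA_s^t\,l^t=\sum_{k=1}^t c_{k,s}^t,\qquad p^tl^t\le\frac1t+\frac1t\sum_{k=1}^t x_k^t\,l^t=\frac1t+\sum_{k=1}^t q_k^t\cdot c_k^t. \tag{3}$$

The inequality holds because shifting the index only replaces $x_0^tl^t\le1$ by $x_t^tl^t\ge0$. Substitute (3) into (1) and exchange the sums:

$$R_{H,s}\le\sum_{t=1}^T\frac1t+\sum_{k=1}^T\;\sum_{t=k}^T\big(q_k^t\cdot c_k^t-c_{k,s}^t\big).$$

We have $\sum_{t\ge k}1/t^2\le\sum_{t\ge k}2/(t(t+1))=2/k$. So Lemma 2 bounds the inner sum by $(\ln m)/\eta_k+\eta_k/k=2\sqrt{(\ln m)/k}$. Hence

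$$R_{H,s}\le\sum_{k=1}^T\frac{1+2\sqrt{\ln m}}{\sqrt k}\le\big(2+4\sqrt{\ln m}\big)\sqrt T\le7\sqrt{T\ln m},$$

where the last step uses $2\le3\sqrt{\ln2}$. ∎

*Finite precision.* In (2) we may replace $q_k^t$ by a probability vector with $O(\log(tm))$-bit entries at $\ell_1$ distance at most $1/t$ from it. This changes each term $q_k^t\cdot c_k^t$ in (3) by at most $1/t^2$, and so adds at most $1+\ln T$ to the regret bound. For rational inputs, all the $x_k^t$ and $c_k^t$ then have polynomial length. The running time is therefore also polynomial in the bit model.

*Black-box form.* Take any algorithm with external regret $R(T,m)$ for losses in $[0,1]$. Chain $K$ copies of it from the first step, give them the costs $x_{k-1}^tA_s^tl^t$, and play the average of their inputs. The computation in (3) gives $R_{H,\mathcal S}\le R(T,m)+T/K$. With $K=T$, this is within an additive $1$ of the reduction in [KP08, Theorem 3]. The price of the chain, here and in Theorem 1, is that it runs $T$ learners where [KP08] runs one.

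## 5 A First-Order Bound from the Chain

Khot and Ponnuswami also bound the regret in terms of losses. Put

$$L_{I,f}=\sum_{t=1}^TI(t)\,p^tM_f\,l^t,\qquad L_{min}=\max_I\min_{f:(I,f)\in\mathcal S}L_{I,f},$$

where $I$ ranges over the functions occurring in $\mathcal S$. Their Theorem 5 gives regret $O(\sqrt{L_{min}\log m}+\log m)$, with a parameter tuned using $L_{min}$. A chain gives this too, if its stages use the update of Cesa-Bianchi, Mansour and Stoltz [CBMS07], applied to regrets as in [GSvE14].

**Theorem 3** *For every $L>0$ there is an online algorithm $H$, which is not told $T$, such that:*

- $R_{H,\mathcal S}\le6\sqrt{L\ln m}+4\ln m+4$ *whenever $L_{min}\le L$.*
- *The first $T$ steps take $O(T^3Nm)$ operations.*

**Proof:** Let $\eta=\min\{1/2,\sqrt{(\ln m)/L}\}$. We omit the superscript $t$. Begin with one stage, holding the uniform distribution on $\mathcal S$. Before step $t$, while the number $K$ of stages is below $t^2$, duplicate every stage together with its distribution. Then $K<2t^2$, which gives the running time.

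Compute $x_0,\dots,x_K$ as in (2), and play $p=\frac1K\sum_{k=1}^Kx_{k-1}$. After seeing $l$, set

$$r_{k,s}=(x_{k-1}-x_{k-1}A_s)\,l\in[-1,1],\qquad d_k=\sum_s q_{k,s}r_{k,s}=(x_{k-1}-x_k)\,l,$$

and multiply $q_{k,s}$ by $(1+\eta r_{k,s})/(1+\eta d_k)$. Each $q_k$ remains a positive probability vector.

Let $s=(I,f)$ be a pair with the largest final regret $R$, and assume $R>0$. Then $f$ minimizes $L_{I,f}$ among the rules paired with $I$, so $L_{I,f}\le L$. The quantity $\frac1K\sum_k\ln(1/q_{k,s})$ starts at $\ln m$, is never negative, and is unchanged by duplication. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, its increase at step $t$ is at most

$$\frac1K\sum_{k=1}^K\big(\eta d_k-\eta r_{k,s}+\eta^2r_{k,s}^2\big)\le\frac{\eta}{t^2}-\eta I(t)(p-pM_f)\,l+\eta^2I(t)(p+pM_f)\,l .$$

Here we used $\sum_kd_k=(x_0-x_K)\,l\le1$ and $r_{k,s}^2\le|r_{k,s}|\le I(t)(x_{k-1}+x_{k-1}M_f)\,l$. Summing over $t$ gives

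$$0\le\ln m+2\eta-\eta R+\eta^2(R+2L).$$

As $\eta\le1/2$, it follows that $R\le2(\ln m)/\eta+4\eta L+4\le6\sqrt{L\ln m}+4\ln m+4$. ∎
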